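# Sharp Worst-Case Error of the Variational Gaussian Approximation in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Gaussian approximation (VGA) of a grand canonical replicated system makes a prediction for any data distribution, including those for which it is not exact. We determine how wrong it can be in linear regression with squared loss, positive ridge and Poisson sample size. For every input distribution and every dimension $d$, the mean effective number of parameters lies between $1-1/e$ and $1+1/e$ times its VGA value. The label-independent part of the free energy lies between $1-1/e$ and $1$ times its VGA value, provided the inputs have a logarithmic moment. All four constants are optimal. Under the corresponding moment condition, the variational inequality for this part holds at every real replica number $r>-2$ and reverses for $r<-2$. For general square-integrable labels, the ground-state energy obeys no constant-factor bound. One-sided bounds return when the sample size is multiplied by a factor of order $\log d$ (in mean) or divided by one of order $\sqrt d$ (with probability $3/4$), and both orders are optimal.

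## I. Introduction

Many replica predictions for ridge regression are now theorems. Their proofs replace the resolvent of the sample covariance by a deterministic matrix, with an error that vanishes under independence or concentration assumptions on the inputs [1–4]. For rare, repeated or heavy-tailed features, these assumptions can fail.

Malzahn and Opper [5] introduced a variational replica method that needs no model of the data. Takahashi [6] formulated it in parameter space and found accurate predictions for linear regression on real data. He also pointed out that the variational free energy, a bound for a positive integer number $r$ of replicas, has no such guarantee as $r\to0$.

Since the method accepts every distribution, it is natural to ask for its largest error over all distributions. In this work we answer this question for the effective number of parameters and for the free energy of linear regression. The main result is that the former is always predicted with relative error at most $1/e$, and that this error is approached in both directions. It requires no moment assumption and no thermodynamic limit.

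The closest distribution-free result known to us is the bound of Opper and Vivarelli [7] on the expected log-determinant in terms of the input covariance. Our upper bound is never weaker, can be stronger by an arbitrary factor, and has a lower bound within a constant factor. Sollich and Halees [8] discuss the limitations of formulas that use only the covariance. Janz, Akhavan and Tsybakov [9] study effective dimension and information gain maximized over designs, whereas we treat each given distribution.

Two ideas are borrowed. Our interpolation is of the type introduced by Guerra [10] and adapted to Poisson models by Franz and Leone [11]. The lower bound in Theorem 2 adapts the Poisson-clock argument of Calinescu, Chekuri, Pál and Vondrák [12] for submodular functions. That argument does not give Theorem 1, since the effective number of parameters is not submodular in the dataset (see, e.g., [13]).

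Sections II and III define the model and its approximation. Section IV proves the results that do not involve labels, and Section V treats the full free energy. Section VI concludes. The appendices contain elementary identities and the extremal examples.

## II. Setup

The dataset consists of $N\sim\mathrm{Poisson}(n)$ independent samples $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, where $n>0$. This is the grand canonical ensemble of [5, 6]. We absorb the ridge $\lambda>0$ by replacing the input and weight of [6] with $x/\sqrt{\lambda d}$ and $\sqrt\lambda\,w$. Set

$$
S=\sum_{i=1}^N x_ix_i^\top,\qquad 
\mathcal E(n)=\min_w\Big\{|w|^2+\sum_{i=1}^N(y_i-x_i^\top w)^2\Big\}.
$$

At inverse temperature $\beta$, the partition function is

$$
Z=\mathbb E_{w\sim\mathcal N(0,I/\beta)}\,e^{-\frac\beta2\sum_i(y_i-x_i^\top w)^2}
=\det(I+S)^{-1/2}e^{-\beta\mathcal E(n)/2}.
$$

The free energy therefore splits into a thermal part and a ground-state energy:

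$$
F\equiv-2\,\mathbb E\log Z=T_0+\beta\,\mathbb E\,\mathcal E(n),\qquad T_0=\mathbb E\log\det(I+S).\tag{1}
$$

The mean effective number of parameters is

$$
\mathrm{df}=\mathbb E\operatorname{Tr}S(I+S)^{-1}.
$$

For any labels, $\mathrm{df}/\beta$ is the mean thermal contribution to the total squared training error. We write $\preceq$ for the positive semidefinite order and $M_+$ for the positive part of a symmetric matrix or a number.

## III. Variational Gaussian Approximation

The replica-symmetric trial law is $w^a=m+\xi+\eta^a$, $a=1,\dots,r$, with independent $\xi\sim\mathcal N(0,Q)$ and $\eta^a\sim\mathcal N(0,C/\beta)$. Normalized to approximate $\log\mathbb EZ^r$, the variational free energy of [6] is

$$
\mathcal F_r=-D_{\rm KL}\big(\text{trial}\,\|\,\mathcal N(0,I/\beta)^{\otimes r}\big)
+n\,\mathbb E_z\mathbb E_{\rm trial}\Big[e^{-\frac\beta2\sum_a(y-x^\top w^a)^2}-1\Big].
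$$

Put $\phi_r(s)=\frac2r[1-(1+s)^{-r/2}]$, with $\phi_0(s)=\log(1+s)$, and define

$$
\mathcal V_r(C)=\operatorname{Tr}C-\log\det C-d+n\,\mathbb E\,\phi_r(x^\top Cx),\qquad V_r=\inf_{C\succ0}\mathcal V_r(C).
$$

Evaluating the Gaussian integrals and continuing in $r$ gives

$$
-\lim_{r\to0}\frac{2\mathcal F_r}r=\mathcal V_0(C)+\beta\Big[|m|^2+\operatorname{Tr}Q(I-C^{-1})+n\,\mathbb E\frac{(y-x^\top m)^2+x^\top Qx}{1+x^\top Cx}\Big].
$$

Stationarity in $Q$ requires $C=G$, where

$$
G^{-1}=I+n\,\mathbb E\frac{xx^\top}{1+\chi(x)},\qquad \chi(x)=x^\top Gx.\tag{2}
$$

In the notation of [6], $G=\lambda\chi_w/n$ and $\chi=\chi_f$. Equation (2) has exactly one positive definite solution for every input distribution (Appendix A). At this solution $Q$ drops out of the value, and the VGA predictions are

$$
F_V=\mathcal V_0(G)+\beta\mathcal E_V(n),\qquad 
\mathcal E_V(n)=\min_m\Big\{|m|^2+n\,\mathbb E\frac{(y-x^\top m)^2}{1+\chi(x)}\Big\},\tag{3}
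$$

$$
\mathrm{df}_V=n\,\mathbb E\frac{\chi(x)}{1+\chi(x)}.
$$

All statements below concern these explicit quantities, and no proof uses the replica trick.

We will use the normalized inputs

$$
u=\frac{G^{1/2}x}{\sqrt{1+\chi(x)}},\qquad B\equiv n\,\mathbb E\,uu^\top=I-G.\tag{4}
$$

The last equality is (2) multiplied by $G^{1/2}$ on both sides. Thus $|u|<1$, $0\preceq B\preceq I$ and $\operatorname{Tr}B=\mathrm{df}_V$.

## IV. General Results

### A. Effective number of parameters

**Theorem 1.** *For every $d$, every $n>0$ and every distribution of $x$,*

$$
\Big(1-\frac1e\Big)\mathrm{df}_V\ \le\ \mathrm{df}\ \le\ \Big(1+\frac1e\Big)\mathrm{df}_V .
$$

*Neither constant can be improved.*

The proof gradually replaces the mean field $B$ by actual data. The resolvent need not concentrate along this path. It is enough to control the amount by which it falls below its predicted value.

*Proof.* **The path.** For $t\in[0,1]$, let $S_t=\sum_i x_ix_i^\top$ be formed from a sample of size $\mathrm{Poisson}(tn)$. Set

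$$
\tilde S_t=G^{1/2}S_tG^{1/2},\qquad \Lambda_t=I-tB,\qquad R_t=(\Lambda_t+\tilde S_t)^{-1},\qquad P_t=(I-R_t)_+ .
$$

Then $G\preceq\Lambda_t\preceq I$ and $R_0=I$. Since $\Lambda_1=G$,

$$
\operatorname{Tr}GR_1=\operatorname{Tr}(I+S_1)^{-1}.\tag{5}
$$

For a fresh input $x$, with $u$ as in (4), let

$$
\rho=1+u^\top(R_t-I)u=\frac{1+x^\top G^{1/2}R_tG^{1/2}x}{1+\chi(x)}.
$$

By the Sherman–Morrison formula, adding $x$ to the sample changes $R_t$ by $-R_tuu^\top R_t/\rho$. At a fixed sample, $\partial_tR_t=R_tBR_t$. The Poisson differentiation formula (A1) and (4) give

$$
\frac d{dt}\mathbb ER_t=-n\,\mathbb E\big[(\rho^{-1}-1)R_tuu^\top R_t\big].\tag{6}
$$

**Three deterministic inequalities.** If $0\preceq M\preceq\Lambda_t$, then $0\le u^\top R_tMR_tu\le u^\top R_tu\le\rho$. Hence

$$
-(\rho-1)_+\ \le\ (\rho^{-1}-1)\,u^\top R_tMR_tu\ \le\ (1-\rho)_+ .\tag{7}
$$

Next, $1-\rho=u^\top(I-R_t)u\le u^\top P_tu$, and the last expression is nonnegative. Averaging over the fresh input gives

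$$
n\,\mathbb E_x(1-\rho)_+\le\operatorname{Tr}BP_t.\tag{8}
$$

Finally, $R_t\succeq(I+\tilde S_t)^{-1}$, so $I-R_t\preceq\tilde S_t(I+\tilde S_t)^{-1}$. Monotonicity of eigenvalues gives $\operatorname{Tr}P_t\le\operatorname{Tr}\tilde S_t(I+\tilde S_t)^{-1}$. This last trace is at most $\operatorname{Tr}\tilde S_tR_t$. With $\tilde x_i=G^{1/2}x_i$, it is also at most $\sum_i\tilde x_i^\top(I+\tilde x_i\tilde x_i^\top)^{-1}\tilde x_i=\sum_i|u_i|^2$. Therefore

$$
\operatorname{Tr}P_t\le\min\Big\{\operatorname{Tr}(I-\Lambda_tR_t),\ \sum_i|u_i|^2\Big\}.\tag{9}
$$

**Lower bound.** Let $a(t)=\mathbb E\operatorname{Tr}(I-\Lambda_tR_t)$. Then $a(0)=0$, and $a(1)=\mathrm{df}$ by (5). Note that $\operatorname{Tr}BR_t=\mathrm{df}_V+n\mathbb E_x(\rho-1)$. Using (6), then (7) with $M=\Lambda_t$, and then (8) and (9), we find

$$
\begin{aligned}
a'(t)&=\mathbb E\operatorname{Tr}BR_t+n\,\mathbb E\big[(\rho^{-1}-1)u^\top R_t\Lambda_tR_tu\big]\\
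&\ge\mathrm{df}_V+n\,\mathbb E\big[(\rho-1)-(\rho-1)_+\big]\\
&=\mathrm{df}_V-n\,\mathbb E(1-\rho)_+\\
&\ge\mathrm{df}_V-\mathbb E\operatorname{Tr}P_t\ \ge\ \mathrm{df}_V-a(t).
\end{aligned}
$$

Integration gives $a(1)\ge(1-1/e)\,\mathrm{df}_V$.

**Upper bound.** Let $c(t)=\mathbb E\operatorname{Tr}G(I-R_t)$. Then $c(0)=0$, and $c(1)=\mathrm{df}-\mathrm{df}_V$ by (4) and (5). Using (6), then (7) with $M=G$, and then (8), we find

$$
c'(t)\le\mathbb E\operatorname{Tr}BP_t=\mathbb E\operatorname{Tr}P_t-\mathbb E\operatorname{Tr}GP_t .
$$

By (9), the first term is at most $\mathbb E\sum_i|u_i|^2=t\,\mathrm{df}_V$. Since $P_t\succeq I-R_t$, the subtracted term is at least $c(t)$. Thus $c'(t)\le t\,\mathrm{df}_V-c(t)$, and

$$
c(1)\le\mathrm{df}_V\int_0^1te^{t-1}\,dt=\frac{\mathrm{df}_V}e .
$$

Examples 1 and 2 of Appendix B show that the constants are optimal. ∎

### B. Thermal free energy at real replica number

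For $r\ne0$, define

$$
T_r=-\frac2r\log\mathbb E\det(I+S)^{-r/2}.
$$

With zero labels and $m=0$, $Q=0$, we have $\log\mathbb EZ^r=-rT_r/2$ and $\mathcal F_r=-r\mathcal V_r(C)/2$. For positive integers $r$, the Gibbs variational principle therefore gives $T_r\le V_r$. The next theorem describes what becomes of this inequality on the whole real line.

**Theorem 2.** *Let $r\in\mathbb R$ and assume $\mathbb E\phi_r(|x|^2)<\infty$, which is automatic for $r>0$. Then*

$$
T_r\le V_r\quad(r>-2),\qquad T_{-2}=V_{-2},\qquad T_r\ge V_r\quad(r<-2).
$$

*The inequalities are strict unless $x=0$ almost surely. For $r\ge0$ we also have*

$$
T_r\ge(1-1/e)\,V_r .
$$

*At $r=0$, the infimum is $V_0=\mathcal V_0(G)$, and the constants $1-1/e$ and $1$ are optimal.*

*Proof.* Since $\phi_r\ge0$, the function $\mathcal V_r$ diverges at infinity and at the boundary of the positive definite cone. It therefore has a minimizer $C$. Locally uniformly in $C$, the quantity $\phi_r'(x^\top Cx)|x|^2$ is bounded by a multiple of $1+\phi_r(|x|^2)$. We may thus differentiate under the expectation, and obtain

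$$
C^{-1}=I+K,\qquad K=n\,\mathbb E\big[\phi_r'(x^\top Cx)\,xx^\top\big].
$$

For $r=0$ this is (2), so $C=G$.

Let $A_t=I+(1-t)K+S_t$ and $J(t)=-\frac2r\log\mathbb E(\det A_t)^{-r/2}$. For $r=0$, let $J(t)=\mathbb E\log\det A_t$. Write $\langle\cdot\rangle_t$ for the average over datasets reweighted by $(\det A_t)^{-r/2}$. Adding $x$ multiplies $\det A_t$ by $1+x^\top A_t^{-1}x$, so (A1) gives

$$
J'(t)=\big\langle n\,\mathbb E_x\phi_r(x^\top A_t^{-1}x)-\operatorname{Tr}KA_t^{-1}\big\rangle_t .\tag{10}
$$

We have $\phi_r'(s)=(1+s)^{-1-r/2}$, so $\phi_r$ is strictly concave for $r>-2$. Bound it by its tangent at $x^\top Cx$. The terms containing $A_t^{-1}$ cancel, leaving

$$
J'(t)\le n\,\mathbb E\phi_r(x^\top Cx)-\operatorname{Tr}KC .
$$

Since $J(0)=-\log\det C$ and $\operatorname{Tr}KC=d-\operatorname{Tr}C$, integration gives $T_r=J(1)\le V_r$. For $r=-2$ the function $\phi_r$ is linear, and equality holds. For $r<-2$ it is strictly convex, and the inequality reverses.

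For strictness, note that $x$ lies in the range of $K$ almost surely. The sample is empty with positive probability, and in that case $x^\top A_t^{-1}x>x^\top Cx$ for $t>0$ and every nonzero $x$ in that range. The tangent inequality is then strict.

For the lower bound, let $r\ge0$ and redefine $A_t$, $J$ and $\langle\cdot\rangle_t$ with $K$ replaced by $0$. Use the random matrix $A_t^{-1}\preceq I$ as a trial covariance:

$$
V_r\le\mathcal V_r(A_t^{-1})\le\log\det A_t+n\,\mathbb E_x\phi_r(x^\top A_t^{-1}x).\tag{11}
$$

For $r>0$, Jensen's inequality gives

$$
\langle\log\det A_t\rangle_t\le\tfrac2r\log\langle(\det A_t)^{r/2}\rangle_t=J(t).
$$

For $r=0$ the left side equals $J(t)$. Averaging (11) and using (10) gives $V_r\le J(t)+J'(t)$. Since $J(0)=0$, we obtain $T_r\ge(1-1/e)V_r$. Example 1 proves optimality at $r=0$. ∎

#### Remark on formulas that use only the covariance

The bound of [7] is $T_0\le\log\det(I+n\mathbb Exx^\top)$. Its right side is $V_{-2}$, and $V_0\le V_{-2}$ because $\log(1+s)\le s$.

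No function of $n$ and $\mathbb Exx^\top$ alone approximates $T_0$ or $\mathrm{df}$ within a constant factor. To see this, take $d=n=1$, with $x^2=1/\varepsilon$ with probability $\varepsilon$ and $x=0$ otherwise. The second moment is always $1$, while $\mathrm{df}\le\varepsilon$ and $T_0\le V_0\le\varepsilon\log(1+1/\varepsilon)$.

#### Remark on fixed sample size and large systems

Let $f_k$ be the value of $\mathrm{df}$ or $T_0$ with exactly $k$ samples. Then $f_k$ is nondecreasing. Also, $f_k/k$ is nonincreasing, because both the leverage of a sample and the increment of the log-determinant decrease when other samples are added. For integer $n$, it follows that $|f_k-f_n|\le f_n|k-n|/n$, and hence $|\mathbb Ef_N-f_n|\le f_n/\sqrt n$. The bounds on $\mathrm{df}$ and $T_0$ thus hold at fixed sample size up to a factor $1+O(n^{-1/2})$.

The extreme ratios also persist in large systems. Place $k$ copies of an example in orthogonal subspaces, choose a copy uniformly for each sample, and multiply $n$ by $k$. This multiplies each of $\mathrm{df}$, $\mathrm{df}_V$, $T_0$ and $V_0$ by $k$.

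## V. Application to the Full Free Energy

### A. Teacher–student scenario

Let $y=x^\top w_0+\zeta$. The teacher $w_0$ is independent of the inputs and satisfies $\mathbb Ew_0w_0^\top=vI$ with $v>0$. The noise is independent and centered, with variance $\Delta$. In this subsection, $F$ and $F_V$ are averaged over $w_0$. The condition $v=\Delta$ says that the original ridge equals the noise-to-signal ratio, and $v\ge\Delta$ says that it is at least this large.

**Corollary.** *Assume $\mathbb E\log(1+|x|^2)<\infty$. At every temperature,*

$$
|F-F_V|\le\frac1e\big(V_0+\beta|v-\Delta|\,\mathrm{df}_V\big).
$$

*If $v\ge\Delta$, then $|F-F_V|\le F_V/e$. For $\Delta=0$, this constant is optimal in both directions as $\beta\to\infty$. The inequality $F\le F_V$ holds for all $d$, $n$, $\beta$ and all such input distributions if and only if $v=\Delta$.*

*Proof.* With design matrix $X$ and label vector $\mathbf y$, we have $\mathcal E(n)=\mathbf y^\top(I+XX^\top)^{-1}\mathbf y$. Its mean is $v\,\mathrm{df}+\Delta(n-\mathrm{df})$. By (2) and (3),

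$$
\mathcal E_V(n)=w_0^\top(I-G)w_0+\Delta(n-\mathrm{df}_V).
$$

Consequently,

$$
F=T_0+\beta\Delta n+\beta(v-\Delta)\,\mathrm{df},\qquad F_V=V_0+\beta\Delta n+\beta(v-\Delta)\,\mathrm{df}_V .
$$

The inequalities follow from Theorems 1 and 2. For $\Delta=0$, we have $F/F_V\to\mathrm{df}/\mathrm{df}_V$ as $\beta\to\infty$, which proves optimality. If $v\ne\Delta$, Example 1 or 2 gives $(v-\Delta)(\mathrm{df}-\mathrm{df}_V)>0$, and then $F>F_V$ for large $\beta$. ∎

### B. Arbitrary labels

The average over an isotropic teacher turns the energy into a trace. A fixed teacher can instead select a direction in which the VGA is inaccurate. The resulting error can still be bounded by a change of sample size.

**Theorem 3.** *Let $(x,y)$ have any distribution with $\mathbb Ey^2<\infty$.*

*(a) If $t\ge8\log(4d)$, then $\mathbb E\,\mathcal E(tn)\ge\frac12\mathcal E_V(n)$.*

*(b) If $0<t\le1/(16\sqrt d)$, then $\mathcal E(tn)\le2\mathcal E_V(n)$ with probability at least $3/4$.*

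*Both orders are optimal, even for noiseless linear labels. As $d\to\infty$, there are examples with $\mathbb E\mathcal E(tn)/\mathcal E_V(n)\to0$ for $t\le\frac13\log d$. There are also examples with $\mathcal E(tn)/\mathcal E_V(n)\to\infty$ in probability whenever $t\sqrt d\to\infty$.*

In particular, at $t=1$ there is no constant-factor bound in either direction.

*Proof.* Let $G$ and $m$ be the variational parameters at size $n$, and put $b=(y-x^\top m)/\sqrt{1+\chi(x)}$. Then

$$
\mathcal E_V(n)=|m|^2+n\,\mathbb Eb^2,\qquad G^{1/2}m=n\,\mathbb E[ub].
$$

Substituting $w=m+G^{1/2}\xi$ gives

$$
\mathcal E(tn)=\min_\xi\Big\{|m+G^{1/2}\xi|^2+\sum_i(1+\chi(x_i))(b_i-u_i^\top\xi)^2\Big\}.\tag{12}
$$

(a) Replacing each factor $1+\chi(x_i)$ by $1/t\le1$ lowers the expression in braces to

$$
|m|^2+\frac1t\sum_ib_i^2-2h^\top\xi+\xi^\top H\xi,
$$

where

$$
h=\frac1t\sum_iu_ib_i-n\mathbb E[ub],\qquad H=G+\frac1t\sum_iu_iu_i^\top .
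$$

We use the matrix Chernoff inequality [14] in the following form. If independent positive semidefinite $d\times d$ matrices have norms at most $1/t$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $de^{-t/8}$.

This applies to $H$: split $G$ into small deterministic pieces, and obtain the Poisson sample size as a total-variation limit of binomial ones. Thus $\Omega=\{H\succeq I/2\}$ has probability at least $3/4$. On $\Omega$,

$$
\mathcal E(tn)\ge|m|^2+\frac1t\sum_ib_i^2-2|h|^2 .
$$

Adding a sample preserves $\Omega$, so (A2) gives $\mathbb E[\mathbf 1_\Omega t^{-1}\sum_ib_i^2]\ge\frac34n\mathbb Eb^2$. Also, $\mathbb E|h|^2=(n/t)\mathbb E[|u|^2b^2]\le(n/t)\mathbb Eb^2$. Since $\mathcal E(tn)\ge0$ and $t\ge8$,

$$
\mathbb E\,\mathcal E(tn)\ge\Big(\frac34-\frac2t\Big)\mathcal E_V(n)\ge\frac12\mathcal E_V(n).
$$

(b) In (12), bound the first term by $2|m|^2+2|\xi|^2$ and double the sum. Minimizing over $\xi$ gives

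$$
\mathcal E(tn)\le2|m|^2+2\,\mathbf b^\top W^{-1}\mathbf b,\qquad W_{ij}=u_i^\top u_j+\frac{\delta_{ij}}{1+\chi(x_i)} .
$$

The diagonal entries of $W$ equal $1$. By (A2), $\mathbb E\|W-I\|_F^2=t^2\operatorname{Tr}B^2\le1/256$. Markov's inequality shows that $W\succeq I/2$ except with probability $1/64$. It also shows that $\sum_ib_i^2\le\frac12n\mathbb Eb^2$ except with probability $2t\le1/8$. When both hold, $\mathcal E(tn)\le2\mathcal E_V(n)$.

Examples 3 and 4 prove optimality. ∎

## VI. Summary and Conclusion

In ridge regression with Poisson sample size, the VGA has a guarantee that does not depend on its being asymptotically exact. Its worst relative error for the effective number of parameters is exactly $1/e$, in each direction. Its thermal free energy remains a bound as $r\to0$, with optimal ratio $1-1/e$. For general square-integrable labels, its ground-state energy is controlled only up to factors $\log d$ and $\sqrt d$ in sample size.

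These theorems do not bound the squared prediction error. The examples that attain the error $1/e$ use large inputs, or equivalently weak regularization. The optimal constants under a fixed bound on $|x|$ remain open, as does the extension to non-quadratic losses.

## Appendix A: Grand canonical identities and the fixed point

Let $D_t$ be a sample of size $\mathrm{Poisson}(tn)$, and let $z,z'$ be fresh samples. For a symmetric function $f_t$ of the dataset,

$$
\frac d{dt}\mathbb Ef_t(D_t)=\mathbb E\,\partial_tf_t(D_t)+n\,\mathbb E\big[f_t(D_t\cup\{z\})-f_t(D_t)\big].\tag{A1}
$$

This follows by differentiating $\sum_ke^{-tn}\frac{(tn)^k}{k!}\mathbb Ef_t(z_1,\dots,z_k)$ term by term. Doing so is valid on $[0,1]$ if $\mathbb E\sup_t(|f_t|+|\partial_tf_t|)$, evaluated on $k$ samples, grows at most exponentially in $k$.

In Theorem 1 this condition holds because $R_t\preceq G^{-1}$. In Theorem 2 it follows from the moment assumption and

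$$
1\le\det A_t\le\det(I+K)\prod_i(1+|x_i|^2),\qquad|\partial_t\log\det A_t|\le\operatorname{Tr}K .
$$

Shifting the index in the same series gives the Mecke identities for nonnegative or integrable $f$:

$$
\mathbb E\sum_if(z_i,D_t)=tn\,\mathbb Ef(z,D_t\cup\{z\}),\qquad
\mathbb E\sum_{i\ne j}f(z_i,z_j)=(tn)^2\,\mathbb Ef(z,z').\tag{A2}
$$

**Lemma.** *The map $\Phi(C)=\big(I+n\mathbb E\frac{xx^\top}{1+x^\top Cx}\big)^{-1}$ has a unique fixed point $G\succ0$. If $C\succ0$ and $\Phi(C)\preceq C$, then $G\preceq C$.*

*Proof.* The map is continuous, order preserving and bounded by $I$. By dominated convergence, $\varepsilon\Phi(\varepsilon I)^{-1}\to0$ as $\varepsilon\to0$. Thus $\Phi(\varepsilon I)\succeq\varepsilon I$ for small $\varepsilon$, and the iterates of $\varepsilon I$ increase to a fixed point.

Let $G$ be any positive definite fixed point, and suppose $\Phi(C)\preceq C$. Let $\alpha$ be the least number with $G\preceq\alpha C$. If $\alpha>1$, then

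$$
G^{-1}\succeq\Phi(\alpha C)^{-1}\succ\alpha^{-1}\Phi(C)^{-1}\succeq(\alpha C)^{-1},
$$

which contradicts minimality. Hence $G\preceq C$. Applying this to two fixed points gives uniqueness. ∎

By uniqueness, $G$ inherits every orthogonal symmetry of the law of $xx^\top$.

## Appendix B: Extremal toy models

**Example 1: an unobserved direction.** Take $d=n=1$ and $x=A$, and let $A\to\infty$. Equation (2) reads $G(1+A^2G)=1$, so $G\sim1/A$. Hence $\mathrm{df}_V\to1$ and

$$
V_0=G-1-2\log G=\log A^2+O(1).
$$

The sample is empty with probability $1/e$, so $\mathrm{df}\to1-1/e$ and $T_0=(1-1/e)\log A^2+O(1)$. This gives both lower constants.

For fixed $A$ and $n\to0$, we have $ne^{-n}\log(1+A^2)\le T_0\le V_0\le n\log(1+A^2)$. Thus $T_0/V_0\to1$.

**Example 2: underestimating the number of parameters.** Fix $0<\mu<1$ and an integer $L\ge1$. Use the orthonormal basis $e_0,\dots,e_L$ and set $n=L+\mu$. With probability $L/n$, let $x=e_0$. Otherwise let $x=Ae_0\pm Le_j$, with uniform sign and uniform $j\in\{1,\dots,L\}$. Call inputs of the second kind strong.

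By symmetry, $G=\operatorname{diag}(g,g',\dots,g')$. The diagonal entries of (4) give

$$
1-g\le\mu+Lg,\qquad L(1-g')\le\frac{L^2}{A^2g}.
$$

Thus $g\ge(1-\mu)/(1+L)$, and $\limsup_{A\to\infty}\mathrm{df}_V\le1$.

With probability $e^{-\mu}$ the sample has no strong input. The conditional mean of $\operatorname{Tr}S(I+S)^{-1}$ is then $1-(1-e^{-L})/L\ge1-1/L$. Otherwise, keep one strong input for each observed index $j$ and discard all other samples, which can only decrease the trace. The Gram matrix of the retained inputs is at least $L^2I$. Therefore, for every $A$,

$$
\mathrm{df}\ge e^{-\mu}\Big(1-\frac1L\Big)+\frac{L^2}{1+L^2}\,L\big(1-e^{-\mu/L}\big).
$$

Let $A\to\infty$, then $L\to\infty$, and then $\mu\to1$. The resulting lower bound on $\mathrm{df}/\mathrm{df}_V$ tends to $1+1/e$.

In the last two examples, $y=x^\top w_0$ with $|w_0|=1$. The true energy is then $w_0^\top S(I+S)^{-1}w_0$, and $\mathcal E_V(n)=w_0^\top(I-G)w_0$.

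**Example 3: coupon collecting.** Let $w_0=d^{-1/2}(1,\dots,1)^\top$ and $0<\varepsilon<1$. Let $a_1,\dots,a_d$ be the columns of $I-(1-\varepsilon)w_0w_0^\top$. Take $n=2d$ and $x=Aa_j$ with $j$ uniform.

For $C=(A^2\sum_ja_ja_j^\top)^{-1}$, we have $x^\top Cx=1$ and $\Phi(C)=(I+C^{-1})^{-1}\preceq C$. The lemma gives $G\preceq C$, so $\mathcal E_V(n)\to1$ as $A\to\infty$.

In the same limit, $\mathcal E(tn)$ tends to the squared length of the projection of $w_0$ onto the span of the observed inputs. At $\varepsilon=0$, every proper subset of the $a_j$ is linearly independent and orthogonal to $w_0$. Letting $\varepsilon\to0$ after $A\to\infty$, bounded convergence therefore gives

$$
\mathbb E\,\mathcal E(tn)\to\mathbb P(\text{every }j\text{ is observed})=(1-e^{-2t})^d .
$$

For $t=\frac13\log d$ this tends to $0$ as $d\to\infty$. Smaller $t$ follow because adding samples cannot decrease the energy.

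**Example 4: birthday collisions.** Take $w_0=e_d$, $n=(d-1)/2$ and $x=d\,e_j\pm e_d$, with uniform sign and uniform $j<d$. By symmetry $G$ is diagonal. Equation (4) gives $G_{jj}\ge1/2$ for $j<d$, and then

$$
\mathcal E_V(n)=1-G_{dd}\le\frac{2n}{d^2}\le\frac1d .
$$

If some index $j$ occurs with both signs, then $S\succeq2e_de_d^\top$, so $\mathcal E(tn)\ge2/3$. For different $j$ these events are independent, each with probability $(1-e^{-t/4})^2$. At least one occurs with probability tending to $1$ whenever $t\sqrt d\to\infty$.

## References

[1] P. Yaskov, *The necessary and sufficient conditions in the Marchenko–Pastur theorem*, arXiv:1511.02711.

[2] C. Cheng and A. Montanari, *Dimension free ridge regression*, Ann. Statist. **52** (2024).

[3] T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator*, arXiv:2403.08938.

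[4] C. Cheng, *Dimension-free spectral laws and the risk of spectral filters*, arXiv:2611.21254.

[5] D. Malzahn and M. Opper, *Statistical mechanics of learning: a variational approach for real data*, Phys. Rev. Lett. **89**, 108302 (2002).

[6] T. Takahashi, *Variational Gaussian approximation in replica analysis of parametric models*, arXiv:2509.11780.

[7] M. Opper and F. Vivarelli, *General bounds on Bayes errors for regression with Gaussian processes*, Advances in Neural Information Processing Systems **11** (1998).

[8] P. Sollich and A. Halees, *Learning curves for Gaussian process regression: approximations and bounds*, Neural Comput. **14** (2002).

[9] D. Janz, A. Akhavan and A. B. Tsybakov, *Maximum effective dimension and information gain*, arXiv:2608.24450.

[10] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Commun. Math. Phys. **233** (2003).

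[11] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, J. Stat. Phys. **111** (2003).

[12] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, *Maximizing a submodular set function subject to a matroid constraint*, IPCO (2007).

[13] L. F. O. Chamon and A. Ribeiro, *Approximate supermodularity bounds for experimental design*, Advances in Neural Information Processing Systems **30** (2017).

[14] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012), Theorem 1.1.
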